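# Continuous Blackjack: Collusion, Security & Long-Run Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a share of the points one player can hold in an equilibrium of repeated continuous blackjack with $n$ players and public, reshuffled seats. We first compute what a coalition of $k$ players gains in one round when the others keep to the one-round equilibrium. We obtain an asymptotic formula as $n\to\infty$, uniform in $k$, of order $k(k-1)(n-k)/(n^4\ln^2 n)$. We then determine the limiting set of Nash Equilibrium shares as the number of rounds grows. The largest share in this set is $1+(\kappa+o(1))/\ln^2 n$ times the fair one, where $\kappa\approx0.357$ is an explicit constant.

## 1. Introduction

In [Zh], M. Zhao studied continuous blackjack as a repeated game, computed the Nash Equilibrium of one round, and proposed adaptive strategies for the long run. We use the following rules:

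- There are $n\ge3$ players. Before each round they are seated in a uniformly random order.
- On her turn, a player draws independent uniform numbers from $[0,1]$ until she chooses to stay. Her score is their sum, or $0$ if the sum exceeds $1$.
- The highest score earns one point, which is split equally in a tie.
- The seating, the cards and the actions are public.

Call a player *honest* if she plays the one-round equilibrium. At an honest table everyone has share $1/n$. Repetition creates other equilibria, because the table can threaten to collude against a player. Such a threat may be worth very little, but one player could collect its worth from each of the other $n-1$.

**Question.** *How many times her fair share can one player hold in an equilibrium of the repeated game?*

Sections 2 and 3 describe honest play and measure what a high score costs each later seat. Section 4 introduces coalitions. Let $G_{n,k}$ be the largest amount by which $k$ colluding players can raise their joint one-round share above $k/n$ when the other $\ell=n-k$ players are honest. Section 5 proves our main result, a **formula for the gain of a coalition of any size**: as $n\to\infty$, uniformly in $2\le k\le n-1$,

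$$G_{n,k}\sim\frac{k(k-1)\ell}{e\,n^4\ln^2n}\,\bigl(3-4\ln2+d_\ell\bigr),$$

where $d_\ell$ is an explicit integral that tends to $0$ as $\ell\to\infty$. Section 6 answers the question. As the number of rounds tends to infinity, the **largest Nash Equilibrium share** tends to

$$\frac1n\Bigl(1+\frac{\kappa+o(1)}{\ln^2 n}\Bigr),\qquad \kappa=\frac{3-4\ln2+d_1}{e}\approx0.357,$$

where $o(1)$ refers to $n\to\infty$. At a large table, every equilibrium is therefore nearly fair.

One round of this game is also known as the sequential Showcase Showdown with unlimited spins [SIM, BFGOR]. The closest earlier work is that of Bayón, Fortuny Ayuso, Grau, Oller-Marcén and Ruiz [BFGOR]. They give a recursion for the winning probability of each seat, observe that collusion pays, and compute two coalitions numerically for $n=3$. We know of no earlier determination of the gain for larger tables, or of the equilibrium shares of the repeated game. Ge, Wang, Li and Jin [GWLJ] study when a fair share can be secured in general symmetric games.

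We borrow two general ideas. Writing a gain as a sum of one-step advantages is the performance difference identity of Kakade and Langford [KL]. The equilibria in Section 6 follow the folk theorem construction of Benoît and Krishna [BK].

## 2. Honest Play

We number the seats backwards. Seat $r$ is followed by $r$ players, so the order of play is $n-1,\dots,0$. The *record* is the highest score so far in the round, or $0$ if there is none. Playing *threshold* $a$ means hitting until the sum exceeds $a$. We may assume that everyone draws at least once, since a player can also score $0$ by going bust. Put

$$q(x)=1-(1-x)e^x,\qquad I_r(x)=\int_x^1q(t)^r\,dt,\qquad R_r(x)=\frac{I_r(x)}{q(x)^r}.$$

The ratio $R_r(x)$ decreases in $x$ and increases in $r$. Define $\alpha_r$ by $R_r(\alpha_r)=1$, so that $0=\alpha_0<\alpha_1<\cdots$. Write $\vee$ for the maximum.

**Theorem 2.1** ([Zh, Section 2]; [BFGOR, Lemma 2 and Proposition 2]). *Under threshold $a$, the score has density $e^a$ on $(a,1]$ and equals $0$ with probability $q(a)$. Call seat $r$ honest if it answers every record $b$ with threshold $b\vee\alpha_r$. If all later seats are honest, then honest play is optimal for seat $r$ among all stopping rules.*

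Ties have probability zero when the last seat is honest. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.1. Basic Estimates

Put $\lambda(x)=-\ln q(x)$, and for $r\ge1$ put

$$\lambda_r=\lambda(\alpha_r),\qquad \mu_r=q(\alpha_r)^r=I_r(\alpha_r),\qquad L_r=\ln(er).$$

We have $q'(x)=xe^x$ and $q(x)\le x\le e^{-(1-x)}$. On $[\alpha_1,1]$ we have $q\ge c$, $\lambda(x)\asymp1-x$ and $1\le-\lambda'(x)=e+O(1-x)$. The bound on $q$ gives $\mu_r\le1/(r+1)$ and

$$\int_b^1(1-x)^{p-1}q(x)^r\,dx\le C\min(1-b,1/r)^p,\qquad p=1,2,3. \tag{2.1}$$

**Lemma 2.2.** *For $r\ge1$ and $x\in[0,1]$,*

$$eI_r(x)=\frac{1-q(x)^{r+1}}{r+1}+O(r^{-2}),\qquad \mu_r=\frac{1+O(1/r)}{er},\qquad r\lambda_r=L_r+O(1/r). \tag{2.2}$$

*For $1\le i\le j$, $x\ge\alpha_j$ and $p\in\{2,4\}$,*

$$q(x)^{-i}\min(1-x,1/i)^p\le Cj^{1-p}e^{-\lambda_j(j-i)/2}. \tag{2.3}$$

*Proof.* Compare $eI_r(x)$ with $\int_x^1q^rq'$, using $e-q'(t)=O(1-t)$ and (2.1). This gives the first formula of (2.2). Taking $x=\alpha_r$ gives the other two.

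The left side of (2.3) decreases in $x$, so take $x=\alpha_j$. With $z=i\lambda_j\le Z=j\lambda_j$, it is at most $C\lambda_j^pe^z(1+z)^{-p}$. Now use

$$e^{z/2}(1+z)^{-p}\le Ce^{Z/2}(1+Z)^{-p},\qquad e^Z=1/\mu_j\le Cj,\qquad \frac{\lambda_j}{1+Z}\le\frac1j.\qquad\square$$

### 2.2. One Turn

Suppose that staying at $x\in(0,1]$ pays $g(x)$, where $g$ is bounded and measurable, and that going bust pays $g(0)=0$. Let

$$\Lambda(g,a)=\sup\mathbb E\,g(\text{score})-e^a\int_a^1g$$

be the advantage of the best stopping rule over threshold $a$.

**Lemma 2.3.** *For every $a'\in[a,1]$,*

$$\Lambda(g,a)\ge\int_a^{a'}e^x\Bigl(\int_x^1g-g(x)\Bigr)dx. \tag{2.4}$$

*Moreover,*

$$\Lambda(g,a)\le\int_0^ae^x\Bigl(g(x)-e^{a-x}\int_a^1g\Bigr)_+dx+\int_a^1e^x\Bigl(\int_x^1g-g(x)\Bigr)_+dx. \tag{2.5}$$

*Proof.* The right side of (2.4) is the payoff of threshold $a'$ minus that of threshold $a$.

Let $V(x)$ be the value of threshold $a$ when the current sum is $x$. Then $V(x)=e^{a-x}\int_a^1g$ on $[0,a]$ and $V=g$ on $(a,1]$. By telescoping, any rule earns $V(0)$ plus the expected sum of the following terms: $g(x)-V(x)$ for a stay at $x$, and $\int_x^1V-V(x)$ for a hit at $x$. A term vanishes when the decision agrees with threshold $a$. The partial sums of the cards have intensity $\sum_{j\ge0}x^j/j!=e^x$ on $(0,1]$, and (2.5) follows. $\square$

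## 3. The Price of a Record

A colluding player cares about how much her score takes away from particular later seats. We compute this next.

### 3.1. Exact Formula

Let seats $r-1,\dots,0$ be honest and start from record $x$. Write $p_{r,m}(x)$ for the probability that seat $m<r$ wins. The record survives with probability

$$M_r(x)=\prod_{i<r}q(x\vee\alpha_i)=1-\sum_{m<r}p_{r,m}(x).$$

Let $N=N_r(x)$ be the number of $i\in\{0,\dots,r-1\}$ with $\alpha_i<x$.

**Lemma 3.1.** *The function $p_{r,m}$ is Lipschitz and nonincreasing. Away from the points $\alpha_i$,*

$$-p_{r,m}'(x)=\frac{e^xM_r(x)}{q(x)}\,\pi_{r,m}(x), \tag{3.1}$$

*where*

$$0\le\pi_{r,m}(x)-\bigl(1-R_m(x)\bigr)_+\le C\sum_{1\le i<N}q(x)^{-i}\min(1-x,1/i)^2\le\frac C{L_N}. \tag{3.2}$$

*Proof.* Conditioning on the first turn, as in [BFGOR, Proposition 3], gives

$$p_{m+1,m}(x)=e^{x\vee\alpha_m}I_m(x\vee\alpha_m),$$

$$p_{r+1,m}(x)=q(a)\,p_{r,m}(x)+e^a\int_a^1p_{r,m},\qquad a=x\vee\alpha_r,\quad r>m.$$

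Put $J_{r,m}(x)=-\int_x^1(1-t)p'_{r,m}(t)\,dt$. Differentiating, we get

$$-p'_{m+1,m}=e^xq^m(1-R_m)_+,\qquad -p'_{r+1,m}=-q(x\vee\alpha_r)\,p'_{r,m}+\mathbf 1_{\{x>\alpha_r\}}e^xJ_{r,m}.$$

By induction, $J_{r,m}\ge0$ and (3.1) holds with

$$\pi_{r,m}(x)=(1-R_m(x))_++\sum_{m<i<N}q(x)^{-i}J_{i,m}(x).$$

Let $\Pi_r$ be the supremum of $\pi_{i,m}(x)$ over $m<i\le r$ and all $x$. It is finite. For $x>\alpha_i$, (2.1) gives $J_{i,m}(x)\le C\Pi_i\min(1-x,1/i)^2$.

Summing (2.3) with $p=2$ and $j=N-1$ proves the last inequality of (3.2). Hence $\pi_{r,m}(x)\le1+C\Pi_N/L_N$. Choose $N_0$ with $C/L_{N_0}\le1/2$. Then $\Pi_r\le1+\max(C\Pi_{N_0},\Pi_r/2)$, so $\Pi_r$ is bounded in $r$. This proves (3.2). $\square$

### 3.2. Large Tables

Fix $r$ and suppress it in the notation

$$y(x)=\frac{M_r(x)}{\mu_r},\qquad w(x)=r\bigl(\lambda_r-\lambda(x)\bigr),\qquad u_m=\lambda_r(r-m),$$

$$\phi_m(x)=\frac r{\mu_r}\bigl(p_{r,m}(0)-p_{r,m}(x)\bigr).$$

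Thus $\phi_m(x)$ is the rescaled damage that a record $x$ does to seat $m$. On $[\alpha_r,1]$ we have $y=e^w$. We also have

$$\sum_{m<r}\phi_m=ry,\qquad\int_{\alpha_r}^1y=1,\qquad(\ln y)'=\frac{xe^xN}{q(x)}\ge N,\qquad\frac{d\phi_m}{dy}=\frac{r\,\pi_{r,m}}{xN}. \tag{3.3}$$

**Lemma 3.2.** *The following hold for large $r$.*

(a) *If $r^{-1/3}\le y_1\le y_2$, the set $\{y_1\le y\le y_2\}$ has length at most $\frac2r\ln(y_2/y_1)$.*

(b) *For every $m<r$, on $[0,1]$,*
$$|\phi_m-y|\le\frac{C(1+y)}{L_r}+Ce^{-u_m/2}\sqrt y .$$

(c) *If $r\to\infty$ and $u_m\to u<\infty$, then $\phi_m=\int_0^y(1-e^{-u}/z)_+\,dz+o(1)$, uniformly for bounded $y$. In particular, for bounded $w\ge0$,*
$$\phi_m=e^w-e^{-u}(1+u+w)+o(1).$$

*Proof.* For $r/10\le j\le r$,

$$y(\alpha_j)=\frac{\mu_j}{\mu_r}\exp\Bigl(-\sum_{j\le i<r}\lambda_i\Bigr)\le Ce^{-\lambda_r(r-j)}. \tag{3.4}$$

Put $m_0=\lceil r/2\rceil$, $x_0=\alpha_{m_0}$ and $x_1=\alpha_{\lceil r/10\rceil}$. Then $y(x_0)\le Cr^{-1/2}$. The equality in (3.4) also gives $y(x_1)\le Cr^{-2}$, because $\ln10>2$. Since $N\ge r/2$ on $(x_0,1]$, part (a) follows from (3.3).

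For (b), Lemma 3.1 gives $\phi_m'\le Cry/q$, and $y/q$ is nondecreasing. Therefore

$$\phi_m(x_0)\le Cr\bigl[y(x_1)+(1-x_1)y(x_0)\bigr]\le CL_rr^{-1/2}.$$

This settles $[0,x_0]$. On $(x_0,1]$, (3.2) and (3.3) give

$$\Bigl|\frac{d\phi_m}{dy}-1\Bigr|\le C\Bigl[\frac1{L_r}+\frac{r-N}r+\min(1,R_m)\Bigr].$$

We integrate the three terms in $y$. The first contributes $Cy/L_r$. The second is nonzero only if $N<r$. In that case $x\le\alpha_N$ and $y\le1$, and (3.4) gives

$$\frac{r-N}{r}\le\frac{C\ln(C/y)}{L_r}. \tag{3.5}$$

So the second term contributes at most $C/L_r$.

For the third term, suppose first that $m\ge m_0$. If $x\le\alpha_m$, then $y\le Ce^{-u_m}$ by (3.4). If $x>\alpha_m$, then $M_r(x)\le q(x)^mq(x\vee\alpha_r)^{r-m}$, and so

$$R_m(x)\le\frac{\mu_m}{q(x)^m}\le\frac Cy\,q(x\vee\alpha_r)^{r-m}\le\frac Cy\,e^{-u_m}\sqrt{y\vee1}.$$

In both cases $\min(1,R_m)\le Ce^{-u_m/2}y^{-1/2}$, which integrates to $Ce^{-u_m/2}\sqrt y$. If $m<m_0$, use $R_m\le R_{m_0}$ and $e^{-u_{m_0}/2}\le Cr^{-1/4}$. This proves (b).

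For (c), fix $\eta>0$ and work on $\{\eta\le y\le1/\eta\}$. There $x=\alpha_r+O(1/r)$ by (a), and $N/r\to1$ by (3.5). The ratio $M_r(x)/q(x)^r$ is a product of $r-N$ factors $1+O(1/r)$, so it tends to $1$. Hence $q(x)^m\sim\mu_rye^u$. Since $m\sim r$, (2.2) gives $I_m(x)\sim\mu_r$. Thus $d\phi_m/dy=(1-e^{-u}/y)_++o(1)$ uniformly. By (b), the range $y<\eta$ contributes at most $C\sqrt\eta+o(1)$. Let $\eta\to0$. $\square$

**A record damages the later seats almost equally, except for those within about $r/\ln r$ places of the mover.** The honest threshold is optimal for the reward $y$. The next lemma measures how far it is from optimal for a reward built from some of the $\phi_m$.

**Lemma 3.3.** *Fix $C_0$, on which the constants below may depend, and let $r$ be large. Let $\phi$ be the average of a nonempty set of the $\phi_m$. Let $b\in[0,1]$, $a=b\vee\alpha_r$ and*

$$f(x)=\mathbf 1_{\{x>b\}}\bigl(\phi(x)-\phi(b)+\xi(x)\bigr),\qquad|\xi|\le C_0/L_r.$$

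(a) *We have $r\Lambda(f,a)\le C/y(a)$.*

(b) *Let $r\to\infty$ with $w(a)\to w_0<\infty$. Suppose that $f\le1+o(1)$ on $(0,a]$, and that $f=\psi(w)+o(1)$ on $(a,1]$ uniformly for bounded $w$. Suppose also that $\psi$ is continuous, nondecreasing and unbounded on $[0,\infty)$. Then*
$$r\Lambda(f,a)\to\int_{w_0}^\infty(1-\psi(w))_+\,dw.$$

(c) *If $b=0$ and $|f-y|\le E(1+y)$ for a number $E$, then $r\Lambda(f,a)\le CE^2$.*

(d) *If $b<\alpha_r$ and $0\le D\le C_0L_r$, then $r\Lambda(f-D\mathbf 1_{(a,1]},a)\le C+CD\ln L_r$.*

*Proof.* Suppose first that $y(b)$ is bounded. Lemma 3.2(b) gives

$$-\frac{C}{L_r}\le f\le y+\frac{C(1+y)}{L_r}+C\sqrt y\quad\text{on }(0,1],$$

$$|f-y|\le\frac{C(1+y)}{L_r}+C\sqrt y+O(1)\quad\text{on }(a,1].$$

By Cauchy–Schwarz, $\int_{\alpha_r}^1\sqrt y\le\sqrt{1-\alpha_r}\to0$, so $\int_a^1|f-y|\to0$. For $x\ge a$ it follows that $\int_x^1f\le1+o(1)$, and that $\int_x^1f=1+o(1)$ when $y(x)$ is bounded.

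Consequently, both integrands in (2.5) are bounded and vanish outside a window $\{c\le y\le O(1)\}$. This window has length $O(1/r)$ by Lemma 3.2(a), which proves (a) for $y(b)\le2$. On the window, $e^{a-x}=1+o(1)$ and $e^x\,dx=(1+o(1))\,dw/r$. So (2.5) gives the upper bound in (b). The lower bound is (2.4), with $a'$ placed where $\psi$ reaches $1$.

Next let $y(b)>2$, so that $a=b$. On $(b,1]$ we have $\pi_{r,m}\ge1-R_r\ge1-1/y$, and hence $\phi'\ge r(y-1)\ge ry(b)/2$. We also have $f\ge-1$, and $\int_x^1f\le C$ for $x\ge b$. Both integrals in (2.5) are therefore at most a constant times the length of $\{x>b:f(x)<C\}$. That length is at most $C/(ry(b))$, which completes (a).

For (c), we may assume $E\le1/10$ by (a). Then $\int_a^1f\ge1-2E$, and $\int_x^1f\le1+2E$ for $x\ge a$. Both integrands in (2.5) are at most $CE$ and vanish unless $|y-1|\le5E$. This set has length at most $CE/r$.

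For (d), the subtraction changes each $\int_x^1f$ by at most $D(1-\alpha_r)=o(1)$. So the first integral in (2.5) is still at most $C/r$. The second integrand is at most $C(1+D)$ and vanishes unless $1\le y\le C(1+D)$. Apply Lemma 3.2(a). $\square$

## 4. Collusion

### 4.1. General Model

Fix the seating. Let $\mathcal K$ be the seats of the coalition and $\mathcal H$ the honest seats. Let $k_r$ and $\ell_r$ count those below $r$. The coalition minimizes the expected payoff of the honest players. Honest play in the last seat is optimal for this purpose, so we assume it and ignore ties.

The *state* $\sigma$ consists of the record $b$ and, if $b>0$, the side that holds it. When $r$ seats remain, a record held by an honest player exceeds $\alpha_r$. We only consider states with this property.

Backward induction gives an optimal pure strategy for the coalition that depends only on the seating, the state and the current sum. Indeed, a turn with reward $f$ ends almost surely, its value solves $V(x)=\max(f(x),\int_x^1V)$, and it is optimal to stay when $V=f$.

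Let $\Gamma_r(\sigma)\ge0$ be the gain of optimal over honest play when $r$ seats remain, and put $\bar\Gamma_r=\sup_\sigma\Gamma_r(\sigma)$. Then $\Gamma_1=0$. The number $G_{n,k}$ is the average over seatings of $\Gamma_n$ at the initial state.

Suppose that seat $r\in\mathcal K$, $r\ge1$, faces state $\sigma$, and put $a=b\vee\alpha_r$. If everyone after her were honest, a score $x$ would be worth

$$g(x)=\mathbf 1_{\{x>b\}}\Bigl[\nu_r\bigl(\phi(x)-\phi(b)\bigr)+\mathbf 1_{\{\text{honest record}\}}\,q(b)^r\Bigr] \tag{4.1}$$

to the coalition, compared with going bust. Here $\phi$ is the average of $\phi_m$ over the honest $m<r$, and

$$\nu_r=\ell_r\mu_r/r\asymp\ell_r/r^2.$$

The first term in the bracket is zero if $\ell_r=0$.

Let $\sigma'$ be the state after her score $S$. Put $\gamma(S)=\Gamma_r(\sigma')-\Gamma_r(\sigma)$, so that $\gamma=0$ on $[0,b]$ and $|\gamma|\le\bar\Gamma_r$. Writing $\mathbb E_0$ for expectation under honest play, we have

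$$\begin{aligned}\Gamma_{r+1}(\sigma)&=\sup\mathbb E\bigl[g(S)+\Gamma_r(\sigma')\bigr]-\mathbb E_0\,g(S)\\&=\mathbb E_0\,\Gamma_r(\sigma')+\Lambda(g+\gamma,a).\end{aligned} \tag{4.2}$$

For $r\in\mathcal H$ we simply have $\Gamma_{r+1}(\sigma)=\mathbb E_0\Gamma_r(\sigma')$.

**Proposition 4.1.** *We have $G_{n,k}>0$ for $2\le k\le n-1$.*

*Proof.* With positive probability, the first two players both belong to the coalition and honest play by the first sets a record $b\in(0,1)$. For the second player, $g(b+)=0$ and $\int_b^1g>0$. Hence $\Lambda(g,b)>0$ by (2.4). Now use (4.2) and $\Gamma_r\ge0$. $\square$

### 4.2. Two Upper Bounds

The first bound concerns a single deviation.

**Lemma 4.2.** *For $r\ge1$ and $g$ as in (4.1),*

$$\Lambda(g,a)\le C\ell_r\,q(a)^{-r}\min(1-a,1/r)^4\le C\ell_rr^{-3}.$$

*Proof.* The second inequality holds because $q(a)^r\ge\mu_r$. If the record is honest, then $q(b)^r\le g(x)\le q(x)^r$ on $(b,1]$ and $I_r(b)\le q(b)^r$. So $\Lambda(g,a)=0$ by (2.5). Assume from now on that the record is not honest and that $\ell_r\ge1$.

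If $w(a)\ge1/2$, then $a=b$ and $c\le\pi_{r,m}\le C$ on $(b,1]$. Hence $g(x)\ge c\ell_rq(b)^r(x-b)$, and by (2.1),

$$\int_b^1g=\int_b^1(1-t)g'(t)\,dt\le C\ell_r\min(1-b,1/r)^2.$$

Substituting these into (2.5) gives the claim.

If $w(a)<1/2$, then $q(a)^r\le C/r$. Also $1-a\ge c/r$, since $r\lambda_r\ge\ln2$. So it suffices to show $\Lambda(g,a)\le C\ell_rr^{-3}$. This is Lemma 3.3(a) for large $r$, and it is trivial for bounded $r$. $\square$

By (4.2), $\Gamma_{r+1}(\sigma)\le\Lambda(g,a)+\sup_{\sigma'}\Gamma_r(\sigma')$, where $\sigma'$ runs over the possible next states. Records never decrease. Hence, whenever $b\ge\alpha_j$ and $j\ge r$,

$$\Gamma_r(\sigma)\le C\ell_r\sum_{i\in\mathcal K,\ 1\le i<r}e^{i\lambda_j}\min(1-\alpha_j,1/i)^4. \tag{4.3}$$

The second bound holds in every state. We obtain it by letting the coalition see its cards in advance.

**Lemma 4.3.** *We have $\bar\Gamma_r\le CL_r\nu_r$.*

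*Proof.* Deal each seat an infinite sequence of cards. Let $Y_i$ be the largest partial sum of seat $i$ that is at most $1$. The score of seat $i$ is at most $Y_i$, and $\mathbb P(Y_i\le x)=q(x)$.

An honest record $b$ survives with probability at least $q(b)^r$, so its holder loses nothing to the coalition. In particular $\bar\Gamma_r=0$ if $\ell_r=0$, and we may assume that $r$ is large.

Similarly, an honest seat $m<r$ that faces record $b'$ wins with probability at least $p_{m+1,m}(b')$. Here $b'\le b\vee\max_{m<i<r}Y_i$. So whatever the coalition does, seat $m$ wins with probability at least

$$\mathbb E\,p_{m+1,m}\Bigl(b\vee\max_{m<i<r}Y_i\Bigr)=\int_b^1e^xq^{r-1}(1-R_m)_+\,dx.$$

By Lemma 3.1, $p_{r,m}(b)$ exceeds this by at most

$$\frac{\mu_r}r\phi_m(\alpha_r)+C\sum_{1\le i<r}\int_{\alpha_r}^1q^{r-i}\min(1-x,1/i)^2\,dx.$$

The first term is $O(r^{-2})$ by Lemma 3.2(b). By (2.1), the $i$-th integral is $O(r^{-3})$ for $i\le r/2$, and $O(r^{-2}/(r-i))$ for $i>r/2$. The total is $O(L_r/r^2)$. Sum over the honest $m<r$. $\square$

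### 4.3. Stability

Lemma 4.3 allows the correction $\gamma$ in (4.2) to be larger than the scale $\nu_r$. We now show that it is much smaller. The reason is that a low record is replaced by a high one at rate about $\lambda_r$, and the coalition cannot profitably delay this.

**Proposition 4.4.** *For every seating and every $r\ge1$,*

$$\bar\Gamma_r\le C\nu_r\epsilon_r,\qquad\text{where}\quad\epsilon_r=\frac1r\sum_{i\in\mathcal K,\ i<r}e^{-\lambda_r(r-i)/4}\le\frac C{L_r}.$$

*Proof.* Put $\Psi_r=\epsilon_r/r^2$. Let $\Gamma_r^+$ be the supremum of $\Gamma_r$ over states with $b\ge\alpha_r$. By (4.3) and (2.3) with $j=r$, we have $\Gamma_r^+\le C\ell_r\Psi_r$. Put $\Delta=\bar\Gamma_r-\Gamma_r^+\ge0$. We claim that for large $r$ and every state,

$$\Gamma_{r+1}(\sigma)\le\bar\Gamma_r-\tfrac12\lambda_r\Delta+C\,\mathbf 1_{\{r\in\mathcal K\}}\ell_rr^{-3}. \tag{4.4}$$

If $\ell_r=0$, both sides vanish. If $b\ge\alpha_r$, then $\Gamma_r(\sigma')\le\Gamma_r^+$, and the claim follows from Lemma 4.2.

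If $b<\alpha_r$, the record is not honest, and $\Gamma_r(\sigma')\le\bar\Gamma_r-\Delta\mathbf 1_{\{S>\alpha_r\}}$. The recursion (4.2) then gives

$$\Gamma_{r+1}(\sigma)\le\bar\Gamma_r-(1-e^{-\lambda_r})\Delta+\mathbf 1_{\{r\in\mathcal K\}}\,\Lambda\bigl(g-\Delta\mathbf 1_{(\alpha_r,1]},\alpha_r\bigr).$$

By Lemma 4.3 we may apply Lemma 3.3(d) with $D=\Delta/\nu_r$. It bounds the last $\Lambda$ by $C\nu_r/r+C\Delta(\ln L_r)/r$. Since $(\ln L_r)/r=o(\lambda_r)$, we obtain (4.4).

Thus there are constants $C_1$ and $r_1$ such that, for $r\ge r_1$,

$$\bar\Gamma_{r+1}\le\Bigl(1-\frac{\lambda_r}2\Bigr)\bar\Gamma_r+C_1\ell_r\Bigl(\frac{\lambda_r}2\Psi_r+\mathbf 1_{\{r\in\mathcal K\}}r^{-3}\Bigr).$$

We have $\lambda_{r+1}\le\lambda_r$ and $1/r=o(\lambda_r)$. After increasing $r_1$, we therefore also have $\lambda_r\le1$ and

$$\Psi_{r+1}\ge\Bigl(1-\frac{\lambda_r}3\Bigr)\bigl(\Psi_r+\mathbf 1_{\{r\in\mathcal K\}}r^{-3}\bigr).$$

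For $K\ge3C_1$, the inequality $\bar\Gamma_r\le K\ell_r\Psi_r$ thus passes from $r$ to $r+1$. It holds for $r\le r_1$ if $K$ is large, because $\bar\Gamma_r\le1$ and $\bar\Gamma_r=0$ when $k_r\ell_r=0$. $\square$

## 5. The Gain of a Coalition

For $\ell\ge1$ define

$$d_\ell=\ell\int_0^\infty\!\!\int_0^\infty\Bigl(1-e^w+\frac{e^{-u}(1+u+w)}{\ell}\Bigr)_+dw\,du. \tag{5.1}$$

The Appendix shows that $d_\ell\le C/\ell$. Numerically, $d_1\approx0.74$.

**Theorem 5.1.** *Let $k$ players collude against $\ell=n-k$ honest players, with uniformly random public seating. As $n\to\infty$, uniformly in $2\le k\le n-1$,*

$$G_{n,k}=\frac{k(k-1)\ell}{e\,n^4\ln^2n}\bigl(3-4\ln2+d_\ell+o(1)\bigr).$$

The proof occupies Sections 5.1–5.4. By passing to subsequences, we may assume that $\ell$ is constant or that $\ell\to\infty$. Put

$$L=\ln n,\qquad\theta=\frac{k-1}{n-1},\qquad Q=\frac kn\cdot\frac{\theta\ell}{n^2L^2},\qquad r_0=\lceil n^{9/10}\rceil.$$

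We must show that $eG_{n,k}/Q=3-4\ln2+d_\ell+o(1)$.

### 5.1. Reduction to an Honest Table

Let everyone play honestly, and let $B_r$ be the record that seat $r$ faces. The scores are then independent of the random set $\mathcal K$. Iterating (4.2) gives

$$G_{n,k}=\sum_{r_0\le r<n}\mathbb E_0\bigl[\mathbf 1_{\{r\in\mathcal K\}}\,\Lambda(g+\gamma,B_r\vee\alpha_r)\bigr]+\mathbb E_0\,\Gamma_{r_0}. \tag{5.2}$$

The last term is negligible. Take $j=\lceil n/1000\rceil$. The probability that all seats $i\ge j$ go bust is $\exp(-\sum_{j\le i<n}\lambda_i)$, which is at most $n^{-6}$ for large $n$. Otherwise (4.3) gives $\Gamma_{r_0}\le C\ell k_{r_0}(L/n)^4$. Since $\mathbb Ek_{r_0}=kr_0/n$ and $Q\ge k\ell/(n^4L^2)$, we get $\mathbb E_0\Gamma_{r_0}=o(Q)$.

From now on $r_0\le r<n$, so $L_r\asymp L$. Terms with $\ell_r=0$ vanish and are omitted. By Proposition 4.4, Lemma 3.3 applies to

$$f=(g+\gamma)/\nu_r$$

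whenever the record is not honest. Put $z_m=1/L+e^{-u_m/2}$. Let $A_{\mathcal H}$ and $A_{\mathcal K}$ be the sums of $z_m$ over the seats $m<r$ in $\mathcal H$ and in $\mathcal K$. Lemma 3.2(b) and (2.2) give

$$|\phi_m-y|\le Cz_m(1+y),\qquad\sum_{m<r}(z_m+z_m^2)\le\frac{Cr}L. \tag{5.3}$$

We measure time by $t_r=\sum_{r<i<n}\lambda_i$, so that $\mathbb P(B_r=0)=e^{-t_r}$. We have

$$t_r\ge c(n-1-r)L/n,\qquad t_r\ge cL\ln\frac{n}{r+1}.$$

By the second inequality, a factor $(n/r)^4$ can be absorbed into $e^{-ct_r}$ by changing the constants. The steps of $t_r$ are at least $cL/n$. When $t_r$ is bounded, $r\sim n$ and the steps are asymptotic to $L/n$. Dominated convergence therefore gives the following rule: if $|F_n(r)|\le Ce^{-ct_r}$, and $F_n(r)\to F(t)$ whenever $t_r\to t$, then

$$\frac Ln\sum_{r_0\le r<n}F_n(r)\to\int_0^\infty F(t)\,dt. \tag{5.4}$$

**Lemma 5.2.** *On $\{B_r>0\}$, the variable $w(B_r)$ is positive and has a density $\rho_r$. It satisfies*

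$$\rho_r(w)\le\frac CLe^{-ct_r}\qquad\text{for }0<w\le r\lambda_r/2.$$

*If $t_r\to t<\infty$, then $L\rho_r(w)\to e^{-t}\min(t,w)$ for each $w>0$.*

*Proof.* Summing over the seat $j$ that holds the record, the density of $B_r$ at $x>0$ is

$$\sum_{r<j<n,\ \alpha_j<x}\mathbb E_0\bigl[e^{B_j\vee\alpha_j};\,B_j<x\bigr]\,q(x)^{j-r-1}. \tag{5.5}$$

Let $w(x)\le r\lambda_r/2$. Then $\lambda(x)\ge\lambda_i/2$ for all $i>r$. A seat $i>r$ that faces a record below $x$ scores above $x$ with probability at least $1-(x\vee\alpha_i)\ge c\lambda_i$. So each term of (5.5) is at most $Ce^{-ct_r}$. There are at most $Ct_rn/L$ terms, and $dx/dw\le1/r$. The bound follows.

Now fix $w$ and let $t_r\to t$. The condition $\alpha_j<x$ reads $r(\lambda_r-\lambda_j)<w$. By (2.2),

$$r(\lambda_r-\lambda_j)=(j-r)\lambda_j-\ln(j/r)+O(1/r)=(j-r)L/n+o(1).$$

Hence (5.5) has $(\min(t,w)+o(1))\,n/L$ terms. The bound just proved gives $\mathbb P(0<B_j<x)=O(1/L)$. So each term equals $e\cdot e^{-t_j}e^{-(t_r-t_j)}+o(1)=e^{1-t}+o(1)$, uniformly in $j$. Finally, $dx/dw\sim1/(en)$. $\square$

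We split the sum in (5.2) according to who holds the record.

### 5.2. A Partner Holds the Record

Given the scores, seat $r$ and the holder both belong to $\mathcal K$ with probability $k\theta/n$. Condition on this event. Then $\mathcal H$ is a uniform $\ell$-subset of the other $n-2$ seats.

Write $w=w(B_r)$. Lemma 3.3(a) gives

$$\Lambda(g+\gamma,B_r)\le C\ell r^{-3}e^{-w}. \tag{5.6}$$

The records with $w>r\lambda_r/2$ therefore contribute at most

$$C\,\frac{k\theta}n\,\ell\sum_{r\ge r_0}r^{-7/2}\le C\,\frac{k\theta}n\,\ell\,n^{-9/4}=o(Q).$$

Now fix $w>0$ and let $t_r\to t$. We have $\mathbb E\ell_r\sim\ell$, and $\mathbb EA_{\mathcal H}\le C\ell/L$ by (5.3). Hence

$$\mathbb E\bigl[\ell_r;\ A_{\mathcal H}>\ell_rL^{-1/2}\bigr]\le C\ell L^{-1/2}.$$

When $A_{\mathcal H}\le\ell_rL^{-1/2}$, (5.3) shows that Lemma 3.3(b) applies with $\psi(v)=e^v-e^w$. It gives

$$r\Lambda(f,B_r)\to h(w):=\int_w^\infty(1+e^w-e^v)_+\,dv=(1+e^w)\ln(1+e^{-w})-1.$$

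Since $r\Lambda(f,B_r)$ is always bounded, we conclude that

$$\mathbb E\,\Lambda(g+\gamma,B_r)=\frac{\ell}{en^3}\bigl(h(w)+o(1)\bigr).$$

By (5.6) and Lemma 5.2, we may integrate over $0<w\le r\lambda_r/2$ by dominated convergence, and then sum over $r$ by (5.4). The total contribution is

$$\frac Qe\Bigl(\int_0^\infty\!\!\int_0^\infty e^{-t}\min(t,w)\,h(w)\,dt\,dw+o(1)\Bigr)=\frac Qe\bigl(3-4\ln2+o(1)\bigr). \tag{5.7}$$

The integral is evaluated in the Appendix.

### 5.3. An Honest Player Holds the Record

Put $b=B_r$. We have $q(b)^r\ge\mu_r$ and $g\le q^r$. Also $\bar\Gamma_r\le C\nu_r\epsilon_r=o(\mu_r)$. So for the reward $g+\gamma$, the first integral in (2.5) vanishes, and the second integrand is at most

$$e\Bigl(\mu_r+2\bar\Gamma_r-q(b)^r-\nu_r\bigl(\phi(x)-\phi(b)\bigr)\Bigr)_+\le2e\bar\Gamma_r.$$

For large $n$ this vanishes unless $y(b)\le2$ and $\phi(x)-\phi(b)\le1$. By Lemma 3.2, such $x>b$ fill a set of length at most $C/r$. Therefore

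$$\Lambda(g+\gamma,b)\le C\ell\,r^{-3}\epsilon_r\,\mathbf 1_{\{y(b)\le2\}}.$$

We have $\mathbb E[\epsilon_r\mid r\in\mathcal K]\le C\theta/L$. Lemma 5.2 gives $\mathbb P(B_r>0,\ y(B_r)\le2)\le Ce^{-ct_r}/L$. Summing over $r$, the contribution is $O(Q/L)=o(Q)$.

### 5.4. Nobody Holds the Record

Condition on $r\in\mathcal K$. By (3.3), the errors $\phi_m-y$ sum to zero over $m<r$. Their sum over the honest seats can thus be bounded using either side of the table. So Lemma 3.3(c) applies with

$$E=C\epsilon_r+\frac{C\min(A_{\mathcal H},A_{\mathcal K})}{\ell_r},$$

and gives $\Lambda(g+\gamma,\alpha_r)\le C\ell_rE^2/r^3$.

First, $\mathbb E[\ell_r\epsilon_r^2]\le C(\ell/L)\,\mathbb E\epsilon_r\le C\theta\ell/L^2$. Next, given $\ell_r$, the honest seats below $r$ form a uniform subset. So (5.3) yields

$$\mathbb E\Bigl[\frac{A_{\mathcal H}A_{\mathcal K}}{\ell_r}\Bigm|\ell_r\Bigr]\le\frac{Ck_r}{L^2},\qquad\mathbb E\Bigl[\frac{A_{\mathcal H}^2}{\ell_r}\Bigm|\ell_r\Bigr]\le\frac CL+\frac{C\ell}{L^2}.$$

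If $\ell\ge n/2$, use the first bound and $\mathbb Ek_r=\theta r\le2\theta\ell$. Otherwise use the second bound and $\theta\ge c$. In both cases,

$$\mathbb E\,\Lambda(g+\gamma,\alpha_r)\le\frac{C\theta\ell}{r^3L}\Bigl(\frac1\ell+\frac1L\Bigr). \tag{5.8}$$

Multiply by $(k/n)e^{-t_r}$ and sum over $r$. If $\ell\to\infty$, the result is $o(Q)$, as required since $d_\ell\to0$.

It remains to treat constant $\ell$, on which the constants may now depend. Let $t_r\to t$ and fix $U>0$. Extend the notation $u_m=\lambda_r(r-m)$ to $m>r$. Let $\mathcal E$ be the event that one honest seat has $u_m=u\in(0,U]$ and all the other honest seats have $u_m>\sqrt L$.

On $\mathcal E$ we have $\ell_r=\ell$. By Lemma 3.2(b) and (c), Lemma 3.3(b) applies with

$$\psi_u(w)=e^w-\frac{e^{-u}(1+u+w)}{\ell},$$

which is nondecreasing for $w\ge0$. Thus $r\Lambda(f,\alpha_r)=\int_0^\infty(1-\psi_u)_+\,dw+o(1)$. By compactness, this is uniform in $u\le U$.

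The possible values of $u$ are spaced by $\lambda_r\sim L/n$. Each of them occurs together with $\mathcal E$ with probability $(1+o(1))\ell/n$. Therefore

$$L\,\mathbb E\bigl[\ell_r\,r\Lambda(f,\alpha_r);\mathcal E\bigr]\to\ell^2\int_0^U\!\!\int_0^\infty(1-\psi_u)_+\,dw\,du.$$

Outside $\mathcal E$, we use Lemma 3.3(c) in the form

$$r\Lambda(f,\alpha_r)\le\frac C{L^2}+C\sum_{m\in\mathcal H,\ m<r}e^{-u_m}.$$

The terms with $u_m>U$ have total expectation at most $Ce^{-U}/L$. A term with $0<u_m\le U$ occurs outside $\mathcal E$ only if a second honest seat has $u_{m'}\le\sqrt L$. The probability of such a pair is $O(L^{-3/2})$. Letting $U\to\infty$, we get

$$\mathbb E\,\Lambda(g+\gamma,\alpha_r)=\frac{\ell\,d_\ell+o(1)}{e\,n^3L}.$$

By (5.8), we may sum using (5.4). Since $\theta\to1$ and $\int_0^\infty e^{-t}dt=1$, the contribution is $(Q/e)(d_\ell+o(1))$. Together with (5.7) and Section 5.3, this proves Theorem 5.1. $\square$

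**Remark 5.3.** The proof accounts for both logarithms. **The gain is made in the first $O(n/\ln n)$ turns, and even there it needs a coincidence of probability about $1/\ln n$.** Either a partner holds a record barely above the honest threshold, or nobody holds a record and one of a few honest players is about to move. In the first case, the best threshold $a'$ of the limiting problem solves

$$q(a')^r=q(b)^r+q(\alpha_r)^r,$$

whereas an honest player takes the maximum of the two terms.

**Corollary 5.4.** *As $n\to\infty$, the total gain $G_{n,k}$ is maximized at $k=(\frac23+o(1))n$, and*

$$\max_kG_{n,k}\sim\frac{4(3-4\ln2)}{27e\,n\ln^2n}.$$

*The gain per member $G_{n,k}/k$ is maximized at $k=(\frac12+o(1))n$.*

*Proof.* Put $x=k/n$ and use $d_\ell\le C/\ell$. Theorem 5.1 reduces the two problems to maximizing $x^2(1-x)$ and $x(1-x)$ on $[0,1]$. $\square$

## 6. The Long Run

### 6.1. Security

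Put $v_n=1/n-G_{n,n-1}$. By Proposition 4.1, $v_n<1/n$.

**Proposition 6.1.** *In one round, honest play earns at least $v_n$ against any opponents. The opponents have a pure strategy profile against which no strategy earns more than $v_n$.*

*Proof.* The first claim is the definition of $G_{n,n-1}$.

For the second, take an optimal coalition strategy against one honest player. If she stays at $x$ in seat $m$, then $x>\alpha_m$. The later seats cannot push her winning probability below $q(x)^m$, and honest play attains this value. If she goes bust, honest play by the later seats leaves her nothing. We may therefore let all later seats play honestly, whatever she does. The earlier seats have moved before she acts. By Theorem 2.1, honest play is then her best response, and it earns $v_n$. $\square$

### 6.2. Equilibrium Shares

Consider the game with $T$ rounds. A player's *share* is her expected number of points divided by $T$. Let

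$$\mathcal S_n=\Bigl\{x\in\mathbb R^n:\ \sum_ix_i=1,\quad x_i\ge v_n\text{ for all }i\Bigr\}.$$

**Theorem 6.2.** *Let $n\ge3$.*

(a) *For every $T$, the shares in every Nash Equilibrium lie in $\mathcal S_n$.*

(b) *Every point of $\mathcal S_n$ is a limit of Nash Equilibrium shares as $T\to\infty$.*

(c) *Let $s_n^*$ be $n$ times the largest share in $\mathcal S_n$, and let $\kappa=(3-4\ln2+d_1)/e$. As $n\to\infty$,*

$$v_n=\frac1n-\frac{\kappa+o(1)}{n^2\ln^2n},\qquad s_n^*=1+\frac{\kappa+o(1)}{\ln^2n}.$$

*Proof.* Part (a) holds because each player can secure $v_n$ in every round.

For (b), fix $x\in\mathcal S_n$. In round $t$, *designate* a player $i$ who maximizes $tx_i$ minus the number of her earlier designations. After each round these deficits exceed $-1$ and sum to $0$. So in any $t$ consecutive rounds, player $i$ is designated $tx_i$ times up to an error of at most $n$.

Choose an integer $T_0$ with $T_0(1/n-v_n)\ge n+1$, and use the following profile:

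- In the first $T-T_0$ rounds, the designated player stays on her first card and the others go bust.
- In the last $T_0$ rounds, everyone is honest.
- If someone deviates in the first $T-T_0$ rounds, the others use the profile of Proposition 6.1 against the first deviator in all later rounds.

A first deviation in round $t\le T-T_0$ earns at most $1+v_n(T-t)$ from that round on. Conforming earns at least

$$v_n(T-T_0-t)-n+T_0/n\ge1+v_n(T-t).$$

A first deviation in the last $T_0$ rounds gains nothing, by Theorem 2.1. So the profile is a Nash Equilibrium, and its shares tend to $x$.

For (c), note that $s_n^*=n\bigl(1-(n-1)v_n\bigr)=1+n(n-1)G_{n,n-1}$. Apply Theorem 5.1 with $\ell=1$. $\square$

**Remark 6.3.** The number $s_n^*$ is the supremum of the *scale metric* of [Zh] over all Nash Equilibria and all horizons. It also limits what one can extract from learning opponents. Suppose each of them has expected regret at most $\varepsilon T$, measured round by round against honest play. Then each has share at least $v_n-\varepsilon$. The scale metric of the remaining player is therefore at most $s_n^*+n(n-1)\varepsilon$, whatever strategy she uses.

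**Remark 6.4.** We do not claim that the equilibria in (b) are subgame perfect. The formulas in (c) are asymptotic and should not be used for small tables. For $n=3$, the computations in [BFGOR, Sections 5.1 and 5.2] show that collusion costs the second and third players about $0.0022$ and $0.0026$. This gives $s_3^*\approx1.01$.

## 7. Appendix

### 7.1. The Integral in (5.7)

We have $\int_0^\infty e^{-t}\min(t,w)\,dt=1-e^{-w}$. With $z=e^{-w}$,

$$\int_0^\infty(1-e^{-w})h(w)\,dw=\int_0^1\Bigl[\frac{\ln(1+z)-z}{z^2}-\ln(1+z)+1\Bigr]dz.$$

The first term has antiderivative $-(1+1/z)\ln(1+z)$ and contributes $1-2\ln2$. The second also contributes $1-2\ln2$. The total is $3-4\ln2$.

### 7.2. The Constants $d_\ell$

Put $\eta=e^{-u}/\ell$. The expression inside the positive part in (5.1) is at most $\eta(1+u)-(1-\eta)w$. So the inner integral is at most $\eta^2(1+u)^2$ when $\eta\le1/2$. This gives $d_\ell\le5/(4\ell)$ for $\ell\ge2$.

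For $\ell=1$, substitute $v=u+w$ and integrate over $u\in[0,v]$ first. Let $v_0\approx1.1462$ be the positive root of $e^v=v+2$. Then

$$d_1=v_0^2+v_0-2+\int_{v_0}^\infty\Bigl[-\ln\bigl(1-(1+v)e^{-v}\bigr)-(1+v)e^{-v}\Bigr]dv<\infty.$$

Numerically, $d_1\approx0.4600+0.2835$, which gives $\kappa\approx0.357$.
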